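\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\Nodes}{\mathtt{Nodes}}
\newcommand{\lb}{\underline{z}}
\newcommand{\ub}{\overline{z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp dimension-free complexity of SDDP with quadratic or affine cuts for strongly convex multistage stochastic programs}
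\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case dimension-free iteration complexity of Stochastic Dual Dynamic Programming (SDDP) and of DASC, its version with quadratic cuts, for strongly convex multistage stochastic programs. Let $T$ be the number of stages, $M$ the number of realizations per stage, and $\kappa=L^2/(\alpha\eps)$, where $L$ is a Lipschitz constant, $\alpha$ is the constant of strong convexity, and $\eps$ is the accuracy. We prove that the expected number of iterations with gap larger than $\eps$ is at most
\[
\max\big\{(C\kappa)^{2^{T-1}-1},\;C M^{T-2}\kappa\big\}
\]
for a universal constant $C$. We also prove a lower bound of the same form, with another universal constant. In particular, the doubly exponential dependence on $T$ is attained, already on deterministic problems. When the costs are strongly convex only for fixed previous state, we obtain a bound with leading term $M^{T-2}(C\kappa)^{2^{T-1}-1}$. The methods are not modified, and one scenario is sampled per iteration. This answers a question of Barros, Guigues, Liang, and Monteiro.
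\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the number of iterations needed by two cutting plane methods to solve Multistage Stochastic Programs (MSPs)
\begin{equation}\label{eq:msp}
\Q^*:=\min\Big\{\E\Big[\sum_{t=1}^T f_t(x_t,x_{t-1},\xi_t)\Big]:\ x_t\in\X_t,\ x_t \mbox{ is a function of }\xi_1,\ldots,\xi_t\Big\}
\end{equation}
with strongly convex costs. We denote by $M$ the number of realizations of each $\xi_t$, by $\alpha$ the constant of strong convexity, and by $L$ a Lipschitz constant of the recourse functions. For an accuracy $\eps>0$, we put $\kappa=L^2/(\alpha\eps)$.

The first method is SDDP \cite{pereira}, a sampled form of Nested Decomposition \cite{birge}, which approximates the recourse functions by maxima of affine cuts. Its almost sure convergence was proved in \cite{philpott,glp}. The second method is DASC, introduced by Guigues and Washington \cite{gw} (see also \cite{sqdp}), in which the cuts are quadratic. Theorem 7.2 in \cite{gw} shows that DASC converges almost surely, but gives no rate. For static problems, which correspond to $T=2$, the same paper gives the complexity $\mathcal{O}(\kappa\log(1/\eps))$. In that case it is known that the cutting plane method with a quadratic regularizer needs $\mathcal{O}(\kappa)$ iterations \cite{teo} and that this order is attained \cite{saha}.

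For general $T$, the first complexity bounds for SDDP are due to Lan \cite{lan} and to Zhang and Sun \cite{zhangsun}. Lecl\`ere \cite{leclere} recently obtained bounds polynomial in $T$ for randomly sampled forward passes. These results do not need strong convexity, but the bounds are exponential in the dimension of the state.

The closest works are two recent papers giving dimension-free bounds under strong convexity. For deterministic problems, Barros, Guigues, Liang, and Monteiro \cite[Theorem 2.3]{bglm} prove the complexity
\begin{equation}\label{eq:bglm}
\mathcal{O}\Big((40\,T\kappa)^{2^{T-1}-1}\log(1/\eps)\Big)
\end{equation}
for a framework containing Dual Dynamic Programming. They leave open the existence of a dimension-free bound for SDDP or for one of its variants. Barros and Guigues \cite{bg} obtain one for a variant, BSDDP, which postpones the computation of a cut until the same scenario is sampled again. Their bound on the expected number of iterations is $\sum_{i=1}^R p^{-i}$, where $p$ is a product of smallest stagewise probabilities and $R$ is of the order of the number of scenarios times \eqref{eq:bglm}. It is therefore exponential in \eqref{eq:bglm}. We know of no earlier dimension-free bound for SDDP itself or for DASC, and of no result deciding whether the exponent $2^{T-1}-1$ is necessary for $T\geq3$.\\

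\noindent\textbf{We obtain the following results. They apply both to DASC and to SDDP.}\\

\noindent\textbf{(A) Complexity for jointly strongly convex costs.} In the setting of \cite{gw}, which allows coupling constraints, the expected number of iterations with gap larger than $\eps$ is at most $\Psi(2^{12}\kappa)$, where
\begin{equation}\label{eq:Psi}
\Psi(s):=\max\big\{s^{2^{T-1}-1},\;M^{T-2}s\big\}
\end{equation}
(Theorem \ref{th:main}). The size of the scenario tree multiplies only the first power of $\kappa$, so the leading term as $\eps\to0$ is the same as for a deterministic problem. The almost sure convergence proved in \cite{gw} is a corollary.\\

\noindent\textbf{(B) Complexity for partially strongly convex costs.} Under the assumptions of \cite{bglm,bg}, we bound the same quantity by $M^{T-2}(2^7\kappa)^{2^{T-1}-1}$ plus a term of lower order when $T\geq3$ (Theorem \ref{th:partial}). This answers the question of \cite{bglm} for SDDP itself, and replaces a bound exponential in $R$ by a bound which is, for fixed $T$ and small $\eps$, of smaller order than $R$. For $M=1$, it removes from \eqref{eq:bglm} the logarithm and the factor $T^{2^{T-1}-1}$.\\

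\noindent\textbf{(C) Matching lower bounds.} For $\kappa\geq 2^{15}T$, we construct problems on which the methods need $\lfloor\Psi(2^{-15}\kappa)\rfloor$ iterations (Theorems \ref{th:lowdet} and \ref{th:lowsto}). Hence the bound in (A) is exact up to a universal factor multiplying $\kappa$. The problem attaining the exponent $2^{T-1}-1$ is deterministic and has no coupling constraints, so this exponent is also optimal in (B) and in \eqref{eq:bglm}.\\

Some of our tools come from earlier work. The expression of the gap as a sum of Bellman residuals, and the counting of iterations with a bounded monotone potential, are used for SDDP in \cite{leclere}, following \cite{efroni}. The potential in \cite{leclere} is an integral over the state space, which is where the dimension enters. For (A), we use instead the optimal values of the problems truncated at each stage. The proof of (B) combines the residual identity with two ideas of \cite{bglm,bg}: comparing successive visits of the same scenario, and bounding the displacement at one stage by the displacement at the previous stage.

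Sections \ref{sec:msp} and \ref{sec:dasc} state the problem, the methods, and the assumptions. Results (A), (B), and (C) are proved in Sections \ref{sec:joint}, \ref{sec:partial}, and \ref{sec:lower}. Section \ref{sec:conc} lists questions that remain open.

\subsection{Basic definitions and notation}

All norms are Euclidean. We write $x(i)$ for the $i$-th coordinate of $x$, $e_i$ for the $i$-th basis vector, and $a_+=\max(a,0)$. A function $g$ is $\mu$-convex on a convex set $X$ if $g-\frac\mu2\|\cdot\|^2$ is convex on $X$. In that case, if $s$ is a subgradient of $g$ at $\bar x\in X$, then
\begin{equation}\label{eq:sc}
g(x)\geq g(\bar x)+\langle s,x-\bar x\rangle+\frac\mu2\|x-\bar x\|^2\qquad\forall x\in X.
\end{equation}
This holds with $s=0$ when $\bar x$ minimizes $g$ on $X$. If $g$ is $\mu$-convex and $L$-Lipschitz on $X$, then
\begin{equation}\label{eq:diam}
\mu\diam X\leq 2L,
\end{equation}
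because along a segment of length $\ell$ the slope of $g$ increases by at least $\mu\ell$ and stays in $[-L,L]$.

\section{Multistage stochastic programs}\label{sec:msp}

In \eqref{eq:msp}, $T\geq2$, $x_0$ is given, $\X_0=\{x_0\}$, and $\X_t\subset\R^{d_t}$. Constraints coupling $x_t$ and $x_{t-1}$ are included in $f_t$, which may take the value $+\infty$. The noise satisfies the following assumption.\\

\noindent(H0) $\xi_1$ is deterministic, and $\xi_2,\ldots,\xi_T$ are independent. For $t\geq2$, $\xi_t$ has realizations $\xi_{t1},\ldots,\xi_{tM}$, not necessarily distinct, with probabilities $p_{tj}>0$.\\

We write $f_{tj}(y,x)=f_t(y,x,\xi_{tj})$; for $t=1$ there is a single index $j$, with $p_{11}=1$. For some $\alpha>0$ and $\gamma_{tj}\geq0$, and for all $t$ and $j$, we assume:
\begin{itemize}
\item[] (H1)-(a) $\X_t$ is nonempty, convex, and compact;
\item[] (H1)-(b) $f_{tj}:\R^{d_t}\times\R^{d_{t-1}}\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, and for every $x\in\X_{t-1}$, $f_{tj}(\cdot,x)$ is $\alpha$-convex on $\X_t$ and finite at some point of $\X_t$;
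\item[] (H1)-(c) $f_{tj}(y,x)-\frac{\gamma_{tj}}2\|x\|^2$ is convex on $\X_t\times\X_{t-1}$.
\end{itemize}
The choice $\gamma_{tj}=0$ is always admissible. We set $\gamma_t=\sum_jp_{tj}\gamma_{tj}$.

For a continuous function $W$ on $\X_t$ and $x\in\R^{d_{t-1}}$, let
\[
\B_{tj}W(x)=\min_{y\in\X_t}\,f_{tj}(y,x)+W(y),\qquad \B_tW=\sum_jp_{tj}\B_{tj}W.
\]
The recourse functions are $\Q_{T+1}\equiv0$ and $\Q_t=\B_t\Q_{t+1}$, and $\Q^*=\Q_1(x_0)$. Their Lipschitz continuity is part of Assumption (H3) below. The operators $\B_{tj}$ are monotone. Since partial minimization preserves convexity, $\B_tW$ is $\gamma_t$-convex on $\X_{t-1}$ whenever $W$ is convex.

Let $\Nodes(t)$ be the set of the $M^{t-1}$ nodes of stage $t$ in the scenario tree. For a node $m$, we denote by $\pi_m$ its probability, by $\Par(m)$ its parent, and by $f_m$ and $\B_m$ the function $f_{tj}$ and the operator $\B_{tj}$ of its realization. The parent of the first stage node carries $x_0$. A policy is a family $x=(x_m)$ with $x_m\in\X_t$ for $m\in\Nodes(t)$. Its expected cost is $\sum_m\pi_mf_m(x_m,x_{\Par(m)})$.

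\section{DASC and SDDP}\label{sec:dasc}

The following algorithm is DASC when $\gamma_{tj}$ is the constant of strong convexity of $f_{tj}$, and it is SDDP when $\gamma_{tj}=0$. We put $\Q_{T+1}^k\equiv0$ for all $k$.\\

\noindent\textbf{Step 1: Initialization.} Set $k=1$ and $\Q_t^0\equiv0$ for $t=2,\ldots,T$. These functions are used only in the first forward pass.\\

\noindent\textbf{Step 2: Forward pass.} For $t=1,\ldots,T$ and $m\in\Nodes(t)$, let
\begin{equation}\label{eq:forward}
x_m^k=\argmin_{y\in\X_t}\;f_m(y,x^k_{\Par(m)})+\Q_{t+1}^{k-1}(y).
\end{equation}

\noindent\textbf{Step 3: Backward pass.} Sample a scenario, with nodes $n_1^k,\ldots,n_T^k$, and call $\bar x_t^k=x^k_{n_t^k}$ the trial points. For $t=T,\ldots,2$, let $\V_t^k=\B_t\Q_{t+1}^k$, compute $\beta_t^k\in\partial\V_t^k(\bar x_{t-1}^k)$, and set
\begin{equation}\label{eq:cut}
\C_t^k(x)=\V_t^k(\bar x_{t-1}^k)+\langle\beta_t^k,x-\bar x_{t-1}^k\rangle+\frac{\gamma_t}2\|x-\bar x_{t-1}^k\|^2,\qquad
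\Q_t^k=\max_{1\leq i\leq k}\C_t^i.
\end{equation}

\noindent\textbf{Step 4.} Increase $k$ by one and return to Step 2.\\

Only the decisions on the sampled scenario need to be computed in Step 2; the others serve to define the policy $x^k=(x_m^k)$. An iteration thus requires $\mathcal{O}(TM)$ subproblems. The initial approximations in \cite{gw} equal $-\infty$, which leaves the first trial points arbitrary. Theorems \ref{th:main} and \ref{th:partial} hold for any first trial points.

Let $\F_k$ be the sigma-algebra generated by the first $k$ iterations. We assume:\\

\noindent(H2) The scenario of iteration $k$ has the distribution of $(\xi_1,\ldots,\xi_T)$ and is independent of $\F_{k-1}$.\\

\noindent(H3) For $t=2,\ldots,T$, $\diam\X_{t-1}\leq D$, $\Q_t$ is $L$-Lipschitz on $\X_{t-1}$, and the subgradients $\beta_t^k$ exist and satisfy $\|\beta_t^k\|\leq L$.\\

Assumptions (H0)--(H3) are in force from now on. Each of our two upper bounds uses one more assumption, required for all $t$ and $j$:\\

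\noindent(H4) $f_{tj}(y,x)-\frac\alpha2\|y\|^2$ is convex on $\X_t\times\X_{t-1}$, and $D=2L/\alpha$.\\

\noindent(H4$'$) $f_{tj}(y,\cdot)$ is finite and $L$-Lipschitz on $\X_{t-1}$ for every $y\in\X_t$.

\begin{remark}\label{rem:assumptions}
In \cite{gw}, $f_{tj}$ is $\alpha_{tj}$-convex jointly in $(y,x)$. Taking $\gamma_{tj}=\alpha_{tj}$ and $\alpha=\min\alpha_{tj}$ gives the convexity conditions in (H1) and (H4). The bound $\diam\X_{t-1}\leq2L/\alpha$ is then automatic, by \eqref{eq:diam} applied to $\Q_t$.

A finite $L$ as in (H3) exists under the usual extended recourse condition \cite{glp,gw,lan}, which makes $\Q_t$ finite near $\X_{t-1}$. Indeed, $\Q_t$ is then Lipschitz on $\X_{t-1}$ and bounded by some $\bar q$ on a $\delta$-neighborhood of $\X_{t-1}$. The inequalities $\V_t^1\leq\V_t^k\leq\Q_t$ (see Lemma \ref{lem:basic}) give $\delta\|\beta_t^k\|\leq\bar q-\inf_{\X_{t-1}}\V_t^1$, and the right-hand side is bounded by backward induction on $t$.

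The assumptions on the costs in \cite{bglm,bg} imply (H1) with $\gamma_{tj}=0$, (H3), and (H4$'$).
\end{remark}

For $k\geq2$, the lower bound, the cost of the current policy, and the gap are
\[
\lb^k=\B_1\Q_2^{k-1}(x_0),\qquad \ub^k=\sum_m\pi_mf_m(x_m^k,x_{\Par(m)}^k),\qquad G^k=\ub^k-\lb^k.
\]
They are $\F_{k-1}$-measurable. We shall see that $\lb^k\leq\Q^*\leq\ub^k$. Thus $G^k\leq\eps$ means that both the whole policy $x^k$ and the lower bound are $\eps$-optimal. We study
\[
K_\eps=\#\{k\geq2:\ G^k>\eps\},\qquad\mbox{in terms of}\qquad \Lambda=\frac{L^2}{\alpha}\quad\mbox{and}\quad\kappa=\frac\Lambda\eps.
\]
The first iteration with $G^k\leq\eps$ has index at most $K_\eps+2$.

\section{Complexity analysis for jointly strongly convex costs}\label{sec:joint}

The first two lemmas use only (H0)--(H3). We begin with elementary properties of the cuts.

\begin{lemma}\label{lem:basic}
For $t=2,\ldots,T$ and $k\geq1$, the following holds on $\X_{t-1}$:
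\begin{itemize}
\item[a)] $\Q_t^k$ and $\V_t^k$ are nondecreasing in $k$, and $\Q_t^k\leq\V_t^k\leq\Q_t$;
\item[b)] $\Q_t-\Q_t^k\leq2LD(T+1-t)$;
\item[c)] if $k\geq2$, the function $\C_t^k-\Q_t^{k-1}$ is $4L$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
a) Monotonicity in $k$ follows from \eqref{eq:cut} and from the monotonicity of $\B_t$. Since $\V_t^i$ is $\gamma_t$-convex on $\X_{t-1}$, \eqref{eq:sc} gives $\C_t^i\leq\V_t^i\leq\V_t^k$ for $i\leq k$. Finally, $\Q_{t+1}^k\leq\Q_{t+1}$ implies $\V_t^k\leq\Q_t$, and we conclude by backward induction on $t$.

b) If $y$ attains the minimum defining $\B_{tj}W(x)$, then
\begin{equation}\label{eq:pointwise}
\B_{tj}\Q_{t+1}(x)-\B_{tj}W(x)\leq\Q_{t+1}(y)-W(y).
\end{equation}
For $x\in\X_{t-1}$, (H3) and \eqref{eq:pointwise} give
\[
\Q_t(x)-\C_t^1(x)\leq(\Q_t-\V_t^1)(\bar x_{t-1}^1)+2LD\leq\sup_{\X_t}(\Q_{t+1}-\Q_{t+1}^1)+2LD.
\]
The claim follows by backward induction and a).

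c) Each function $\C_t^k-\C_t^i$ is affine, with gradient $\beta_t^k-\beta_t^i+\gamma_t(\bar x_{t-1}^i-\bar x_{t-1}^k)$. By \eqref{eq:diam} applied to $\Q_t$, this gradient has norm at most $4L$. The function $\C_t^k-\Q_t^{k-1}$ is the minimum of these affine functions over $i<k$.
\end{proof}

For $k\geq2$, $t\leq T-1$, and $n\in\Nodes(t)$, define the residuals and their partial sums by
\[
r_n^k=(\V_{t+1}^{k-1}-\Q_{t+1}^{k-1})(x_n^k)\geq0,\qquad
G_t^k=\sum_{s=1}^t\ \sum_{n\in\Nodes(s)}\pi_nr_n^k,\qquad G_0^k=0.
\]
For $t=1,\ldots,T$, the problem truncated at stage $t$ has objective and optimal value
\[
\Phi_t^k(x)=\sum_{s=1}^t\ \sum_{m\in\Nodes(s)}\pi_mf_m(x_m,x_{\Par(m)})+\sum_{n\in\Nodes(t)}\pi_n\Q_{t+1}^{k-1}(x_n),\qquad\phi_t^k=\min_x\Phi_t^k(x).
\]
These quantities are $\F_{k-1}$-measurable, and $\phi_t^k$ is nondecreasing in $k$. The next lemma shows that $x^k$ solves the truncated problem of stage $t$ with an error of at most $G_{t-1}^k$. Its case $t=T$ is the gap identity of \cite{efroni,leclere}.

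\begin{lemma}\label{lem:gap}
For $k\geq2$ and $t=1,\ldots,T$, we have
\[
\Phi_t^k(x^k)=\lb^k+G_{t-1}^k,\qquad \lb^k\leq\phi_t^k\leq\Q^*,\qquad \Q^*-\phi_t^k\leq2LD(T-t).
\]
In particular, $G^k=G_{T-1}^k$ and $\Q^*-\phi_t^k\leq G^k$.
\end{lemma}

\begin{proof}
By the definition of $\V_{t+1}^{k-1}$ and Lemma \ref{lem:basic}-a), every policy $x$ satisfies, for $t\leq T-1$,
\[
\Phi_{t+1}^k(x)\geq\Phi_t^k(x)+\sum_{n\in\Nodes(t)}\pi_n(\V_{t+1}^{k-1}-\Q_{t+1}^{k-1})(x_n)\geq\Phi_t^k(x).
\]
By \eqref{eq:forward}, the first inequality is an equality at $x=x^k$. Moreover, $\Phi_1^k(x^k)=\phi_1^k=\lb^k$, and $\Phi_T^k$ is the expected cost. This proves the first two relations. If $\Q_{t+1}^{k-1}$ is replaced by $\Q_{t+1}$ in $\Phi_t^k$, the minimum becomes $\Q^*$. The third relation therefore follows from Lemma \ref{lem:basic}-b).
\end{proof}

The key estimate is that $\phi_t^k$ increases, in expectation, as soon as the residuals of stage $t$ dominate the square root of the residuals of the earlier stages.

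\begin{lemma}\label{lem:progress}
Let (H4) hold. For $k\geq2$ and $t=1,\ldots,T-1$, we have
\[
\E\big[\phi_t^{k+1}-\phi_t^k\mid\F_{k-1}\big]\geq\frac{\Big(G_t^k-G_{t-1}^k-\sqrt{32\Lambda G_{t-1}^k}\Big)_+^2}{32\Lambda(T-t)M^{t-1}}.
\]
\end{lemma}

\begin{proof}
Put $h=T-t$. Sums over $n$ are over $\Nodes(t)$. Let $\hat x$ minimize $\Phi_t^k$. By (H4), every policy $x$ satisfies
\begin{equation}\label{eq:growth}
\Phi_t^k(x)\geq\phi_t^k+\frac\alpha2\sum_n\pi_n\|x_n-\hat x_n\|^2.
\end{equation}
Taking $x=x^k$ and using Lemma \ref{lem:gap} and Jensen's inequality, we get
\[
\sum_n\pi_n\|x_n^k-\hat x_n\|\leq\sqrt{2G_{t-1}^k/\alpha}.
\]
The $\F_{k-1}$-measurable numbers $a_n=(r_n^k-4L\|x_n^k-\hat x_n\|)_+$ therefore satisfy
\begin{equation}\label{eq:suma}
\sum_n\pi_na_n\geq\Big(G_t^k-G_{t-1}^k-\sqrt{32\Lambda G_{t-1}^k}\Big)_+.
\end{equation}
Since $2LD=4\Lambda$, Lemma \ref{lem:basic}-a),b) also gives $a_n\leq r_n^k\leq4\Lambda h$.

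Suppose that $n_t^k=n$. Then $\C_{t+1}^k(x_n^k)=\V_{t+1}^k(x_n^k)\geq\Q_{t+1}^{k-1}(x_n^k)+r_n^k$. By Lemma \ref{lem:basic}-c), for every $y\in\X_t$,
\[
(\Q_{t+1}^k-\Q_{t+1}^{k-1})(y)=\big((\C_{t+1}^k-\Q_{t+1}^{k-1})(y)\big)_+\geq\big(a_n-4L\|y-\hat x_n\|\big)_+.
\]
We use this inequality at node $n$, the inequality $\Q_{t+1}^k\geq\Q_{t+1}^{k-1}$ at the other nodes, and \eqref{eq:growth}. For every $u\in[0,1]$, we obtain
\[
\phi_t^{k+1}-\phi_t^k\geq\pi_n\min_{s\geq0}\Big[\frac\alpha2s^2+u(a_n-4Ls)\Big]=\pi_n(ua_n-8\Lambda u^2).
\]
The choice $u=a_n/(16\Lambda h)\leq1$ gives $\phi_t^{k+1}-\phi_t^k\geq\pi_na_n^2/(32\Lambda h)$.

By (H2), node $n$ is sampled with conditional probability $\pi_n$. The Cauchy--Schwarz inequality then yields
\[
\E\big[\phi_t^{k+1}-\phi_t^k\mid\F_{k-1}\big]\geq\frac{\sum_n\pi_n^2a_n^2}{32\Lambda h}\geq\frac{(\sum_n\pi_na_n)^2}{32\Lambda hM^{t-1}},
\]
and we conclude with \eqref{eq:suma}.
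\end{proof}

We can now bound the complexity.

\begin{theorem}[Complexity of DASC and SDDP]\label{th:main}
Let (H0)--(H4) hold and let $\kappa\geq1$. Then
\[
\E[K_\eps]\leq\Psi(2^{12}\kappa)=\max\Big\{(2^{12}\kappa)^{2^{T-1}-1},\;2^{12}M^{T-2}\kappa\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\eta_i=2^i/\kappa$ for $i=0,\ldots,I$, where $I$ is the largest integer with $\eta_I\leq1$. Then $\eta_I>1/2$. The \emph{level} of an iteration $k\geq2$ with $G^k>\eps$ is the largest $i\leq I$ such that $G^k>\eta_i\Lambda$. If the level is $i<I$, then $G^k\leq2\eta_i\Lambda$. Using Lemma \ref{lem:gap}, and its third relation when $i=I$, we see that every iteration of level $i$ satisfies
\begin{equation}\label{eq:budget}
\Q^*-\phi_t^k\leq8(T-t)\eta_i\Lambda,\qquad t=1,\ldots,T-1.
\end{equation}

Fix a level $i$ and put $\eta=\eta_i$. Define thresholds
\[
\tau_t=256\,(\eta/256)^{2^{T-1-t}},\qquad t=0,\ldots,T-1,
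\]
so that $\tau_{T-1}=\eta$, $\tau_{t-1}=\tau_t^2/256$, and $\tau_t\leq1$. An iteration $k$ of level $i$ satisfies $G_{T-1}^k>\tau_{T-1}\Lambda$ and $G_0^k=0$. Hence there is a smallest $t\geq1$ with $G_t^k>\tau_t\Lambda$, and we say that $k$ has \emph{type} $(i,t)$. The type of $k$ is $\F_{k-1}$-measurable.

For an iteration of type $(i,t)$, we have $G_{t-1}^k\leq\Lambda\tau_t^2/256$, and therefore
\[
G_t^k-G_{t-1}^k-\sqrt{32\Lambda G_{t-1}^k}\geq\Lambda\tau_t\Big(1-\frac1{256}-\frac1{\sqrt8}\Big)\geq\frac{\Lambda\tau_t}2.
\]
With $h=T-t$, Lemma \ref{lem:progress} gives for such an iteration
\[
\E\big[\phi_t^{k+1}-\phi_t^k\mid\F_{k-1}\big]\geq\frac{\Lambda\tau_t^2}{128hM^{t-1}}=\frac{512\Lambda(\eta/256)^{2^h}}{hM^{t-1}}.
\]
The sequence $(\phi_t^k)_k$ is nondecreasing and bounded by $\Q^*$. Applying \eqref{eq:budget} at the first iteration of type $(i,t)$, we see that the increments of $\phi_t^k$ over all iterations of this type add up to at most $8h\eta\Lambda$. Taking expectations, the expected number of iterations of type $(i,t)$ is at most
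\[
4h^2M^{t-1}(256/\eta_i)^{2^h-1}.
\]

We sum over $i$, which gives a geometric series of ratio at most $1/2$, and then over $t$. Since $8h^22^h\leq16^h\leq16^{2^h-1}$ for $h\geq1$, we obtain
\[
\E[K_\eps]\leq\sum_{h=1}^{T-1}8h^2M^{T-1-h}(256\kappa)^{2^h-1}\leq\sum_{h=1}^{T-1}2^{-h}M^{T-1-h}(2^{12}\kappa)^{2^h-1}.
\]
The logarithm of $M^{T-1-h}(2^{12}\kappa)^{2^h-1}$ is a convex function of $h$. This expression is thus largest at $h=1$ or at $h=T-1$, and so it is at most $\Psi(2^{12}\kappa)$. Since $\sum_h2^{-h}\leq1$, the theorem follows.
\end{proof}

The conclusions of \cite[Theorem 7.2]{gw} are recovered as follows.

\begin{corollary}
Let (H0)--(H4) hold and let $x^*$ be the optimal policy. Then $G^k\to0$ almost surely, and for $k\geq2$ and $t=2,\ldots,T$,
\[
\sum_{n\in\Nodes(t-1)}\pi_n(\Q_t-\Q_t^k)(x_n^k)\leq G^k,\qquad
0\leq\Q^*-\lb^k\leq G^k,\qquad
\frac\alpha2\sum_m\pi_m\|x_m^k-x_m^*\|^2\leq G^k.
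\]
\end{corollary}

\begin{proof}
By Theorem \ref{th:main}, $K_{\Lambda/j}$ is almost surely finite for every integer $j\geq1$, so $G^k\to0$. The expected cost of $x^k$ after a node $n\in\Nodes(t-1)$ is at least $\Q_t(x_n^k)$. Hence
\[
\ub^k\geq\Phi_{t-1}^k(x^k)+\sum_{n\in\Nodes(t-1)}\pi_n(\Q_t-\Q_t^{k-1})(x_n^k).
\]
The first inequality follows, since $\Phi_{t-1}^k(x^k)\geq\lb^k$ and $\Q_t^k\geq\Q_t^{k-1}$. The second is in Lemma \ref{lem:gap}. The third follows from the strong convexity of the expected cost and from $\ub^k-\Q^*\leq G^k$.
\end{proof}

\section{Complexity analysis for partially strongly convex costs}\label{sec:partial}

In this section, (H4) is replaced by (H4$'$). The costs are then strongly convex only for fixed previous state, as is the case for $\|x_t-x_{t-1}\|^2$, and \eqref{eq:growth} may fail. On the other hand, every function $\B_{tj}W$ is now $L$-Lipschitz on $\X_{t-1}$. We put $\omega=\alpha D/L$, so that $LD=\omega\Lambda$.

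Fix $t\leq T-1$ and $\nu\in\Nodes(t)$, and let $\nu_1,\ldots,\nu_t=\nu$ be the path leading to $\nu$. For $k\geq2$, write $y_s^k=x_{\nu_s}^k$ and $y_0^k=x_0$, and define
\[
e_s^k=(\B_{\nu_s}\Q_{s+1}-\B_{\nu_s}\Q_{s+1}^{k-1})(y_{s-1}^k),\qquad w^k=(\Q_{t+1}-\V_{t+1}^{k-1})(y_t^k).
\]
These errors are nonnegative. By \eqref{eq:pointwise} and Lemma \ref{lem:basic}-b),
\begin{equation}\label{eq:errors}
e_1^k=\Q^*-\lb^k,\qquad e_s^k\leq2\omega\Lambda(T-s),\qquad r_\nu^k+w^k\leq2\omega\Lambda(T-t).
\end{equation}

We first compare two iterations. Inequality \eqref{eq:move} adapts an estimate of \cite{bglm,bg}.

\begin{lemma}\label{lem:two}
Let $2\leq\ell<k$, suppose that $n_t^\ell=\nu$, and put $\Delta_s=\|y_s^k-y_s^\ell\|$. Then
\begin{align}
\frac\alpha2\Delta_s^2&\leq e_s^\ell-e_s^k+2L\Delta_{s-1},\qquad s=1,\ldots,t,\label{eq:move}\\
r_\nu^k&\leq w^\ell-w^k+2L\Delta_t.\label{eq:res}
\end{align}
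\end{lemma}

\begin{proof}
Using (H4$'$), the monotonicity of the models, and then \eqref{eq:sc} at the minimizer $y_s^\ell$, we have
\begin{align*}
\B_{\nu_s}\Q_{s+1}^{k-1}(y_{s-1}^k)&=f_{\nu_s}(y_s^k,y_{s-1}^k)+\Q_{s+1}^{k-1}(y_s^k)\\
&\geq f_{\nu_s}(y_s^k,y_{s-1}^\ell)+\Q_{s+1}^{\ell-1}(y_s^k)-L\Delta_{s-1}\\
&\geq\B_{\nu_s}\Q_{s+1}^{\ell-1}(y_{s-1}^\ell)+\frac\alpha2\Delta_s^2-L\Delta_{s-1}.
\end{align*}
Since $\B_{\nu_s}\Q_{s+1}$ is $L$-Lipschitz, this gives \eqref{eq:move}. Next, cut $\C_{t+1}^\ell$ was computed at $y_t^\ell$, so
\[
\Q_{t+1}^{k-1}(y_t^k)\geq\C_{t+1}^\ell(y_t^k)\geq\V_{t+1}^{\ell-1}(y_t^\ell)-L\Delta_t.
\]
Therefore $r_\nu^k\leq\V_{t+1}^{k-1}(y_t^k)-\V_{t+1}^{\ell-1}(y_t^\ell)+L\Delta_t$. The Lipschitz continuity of $\Q_{t+1}$ now gives \eqref{eq:res}.
\end{proof}

Summing over successive visits of each node bounds the residuals met on the sampled scenarios. The bound holds for every sequence of scenarios and every subset of the iterations.

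\begin{lemma}\label{lem:sum}
Let $\eta\in(0,1]$, $q=\eta/32$, and $\delta\geq0$. Let $\K$ be a finite set of iterations $k\geq2$ which satisfy $\Q^*-\lb^k\leq\delta\Lambda$. Then
\[
\frac1\Lambda\sum_{k\in\K}\sum_{t=1}^{T-1}r^k_{n_t^k}\leq\frac\eta2|\K|+M^{T-2}\Big[\frac\delta2\,q^{1-2^{T-1}}+6\omega(T-1)\,q^{1-2^{T-2}}\Big].
\]
\end{lemma}

\begin{proof}
For $s=1,\ldots,T-1$, let $\theta_s=2q^{2^{T-1-s}}$. Then $\theta_s\leq1$ and
\[
\theta_{s-1}=\frac{\theta_s^2}2,\qquad\sum_s\theta_s\leq2\theta_{T-1}=\frac\eta8,\qquad\prod_{j=s}^{T-1}\theta_j=2^{T-s}q^{2^{T-s}-1}.
\]
Consider a node $\nu\in\Nodes(t)$, $t\leq T-1$, sampled in at least one iteration of $\K$. Let $k_0<\cdots<k_J$ be the iterations of $\K$ in which it is sampled. Put
\[
u_s^i=\frac\alpha L\|y_s^{k_i}-y_s^{k_{i-1}}\|,\qquad S_s=\sum_{i=1}^Ju_s^i,\qquad\bar e_s=\frac{e_s^{k_0}}{\Lambda}.
\]
Note that $S_0=0$. Summing \eqref{eq:move} over consecutive visits gives $\sum_i(u_s^i)^2\leq2\bar e_s+4S_{s-1}$. From $u\leq\theta_s+u^2/(4\theta_s)$, we deduce
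\[
S_s\leq\theta_sJ+\frac{\bar e_s/2+S_{s-1}}{\theta_s}.
\]
Since $2\theta_{s-1}/\theta_s=\theta_s$, induction on $s$ gives
\[
2S_t\leq4\theta_tJ+\sum_{s=1}^t\frac{\bar e_s}{\theta_s\cdots\theta_t}\leq4\theta_tJ+\sum_{s=1}^t\bar e_s\,2^{s-T}q^{1-2^{T-s}}.
\]
We have $\bar e_1\leq\delta$, $\bar e_s\leq2\omega(T-s)$ by \eqref{eq:errors}, and $\sum_{h\geq1}h2^{-h}=2$. Hence
\[
2S_t\leq4\theta_tJ+\delta\,2^{1-T}q^{1-2^{T-1}}+4\omega\,q^{1-2^{T-2}}.
\]

Next we sum \eqref{eq:res} over consecutive visits and use \eqref{eq:errors} at $k_0$. Since $T-1\leq2^{T-2}\leq q^{1-2^{T-2}}$, we get
\[
\frac1\Lambda\sum_{i=0}^Jr_\nu^{k_i}\leq2\omega(T-t)+2S_t\leq4\theta_tJ+\delta\,2^{1-T}q^{1-2^{T-1}}+6\omega\,q^{1-2^{T-2}}.
\]
For each $t$, the numbers $J$ add up to at most $|\K|$. There are at most $(T-1)M^{T-2}$ nodes in stages $1,\ldots,T-1$, and $(T-1)2^{1-T}\leq1/2$. Summing over these nodes proves the lemma.
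\end{proof}

\begin{theorem}[Complexity under partial strong convexity]\label{th:partial}
Let (H0)--(H3) and (H4$'$) hold and let $\kappa\geq1$. Then
\[
\E[K_\eps]\leq M^{T-2}\Big[(2^7\kappa)^{2^{T-1}-1}+\frac{\alpha D}{L}\,(2^{13}\kappa)^{2^{T-2}}\Big].
\]
\end{theorem}

\begin{proof}
Define $\eta_0,\ldots,\eta_I$ and the levels as in the proof of Theorem \ref{th:main}. Fix an integer $\bar k$, and let $\K_i$ be the set of iterations $k\leq\bar k$ of level $i$. The event $\{k\in\K_i\}$ belongs to $\F_{k-1}$. By (H2) and Lemma \ref{lem:gap}, $\E[\sum_tr^k_{n_t^k}\mid\F_{k-1}]=G^k$. It follows that
\[
\E\Big[\sum_{k\in\K_i}\sum_{t=1}^{T-1}r^k_{n_t^k}\Big]=\E\Big[\sum_{k\in\K_i}G^k\Big]\geq\eta_i\Lambda\,\E|\K_i|.
\]
By Lemma \ref{lem:gap}, Lemma \ref{lem:sum} applies to $\K_i$ with $\eta=\eta_i$ and $\delta=\delta_i$, where $\delta_i=2\eta_i$ for $i<I$ and $\delta_I=2\omega(T-1)$. Rearranging, we obtain
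\[
\E|\K_i|\leq M^{T-2}\Big[\frac{\delta_i}{\eta_i}\Big(\frac{32}{\eta_i}\Big)^{2^{T-1}-1}+\omega(T-1)\Big(\frac{32}{\eta_i}\Big)^{2^{T-2}}\Big].
\]
For $i=I$, we have $32/\eta_I\leq64$, so the first term in the brackets is at most $\omega(T-1)(2^{12})^{2^{T-2}}/16$. Summing over $i$ and letting $\bar k\to\infty$ gives
\[
\E[K_\eps]\leq M^{T-2}\Big[4(32\kappa)^{2^{T-1}-1}+\omega(T-1)\Big(2(32\kappa)^{2^{T-2}}+\frac{(2^{12})^{2^{T-2}}}{16}\Big)\Big].
\]
The factor multiplying $\omega(T-1)$ is at most $(2^{12}\kappa)^{2^{T-2}}$, and $T-1\leq2^{2^{T-2}}$. This proves the theorem.
\end{proof}

\begin{remark}
For $M=1$ and affine cuts, which is the setting of \eqref{eq:bglm}, one may replace $\alpha D/L$ by $4$. To see this, let $Y_0=\{x_0\}$. Let $Y_t$ be the set of minimizers over $\X_t$ of $f_{t1}(\cdot,x)+W$, for $x\in Y_{t-1}$ and $W$ convex and $L$-Lipschitz. Consider two such minimizers $y,y'$, associated with $x,x'$. Adding their inequalities \eqref{eq:sc} gives
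\[
\alpha\|y-y'\|^2\leq2L\|x-x'\|+2L\|y-y'\|.
\]
By induction, $\diam Y_t\leq4L/\alpha$. All solutions computed in the forward and backward passes lie in the sets $Y_t$. The proof of Lemma \ref{lem:basic}-b) therefore applies with $Y_t$ in place of $\X_t$, and \eqref{eq:errors} holds with $\omega=4$. These estimates are the only place where $D$ is used.
\end{remark}

\section{Lower bounds}\label{sec:lower}

Fix $\alpha>0$, $L>0$, and $\gamma\in[0,\alpha]$. The problems of this section have costs
\begin{equation}\label{eq:form}
f_{tj}(y,x)=\frac\alpha2\|y\|^2+\frac\gamma2\|x\|^2+g_{tj}(y,x)
\end{equation}
with $g_{tj}$ finite and convex, and the algorithm is run with $\gamma_{tj}=\gamma$. For $\gamma=\alpha$, this is DASC on a problem with jointly $\alpha$-convex costs. For $\gamma=0$, it is SDDP.

It suffices to treat the case
\[
\alpha=1,\qquad L=4,\qquad\gamma\in[0,1],\qquad\eps=16/\kappa.
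\]
Indeed, with $s=L/(4\alpha)$, replacing $\X_t$ by $s\X_t$ and $f_{tj}$ by $\alpha s^2f_{tj}(\cdot/s)$ multiplies the iterates by $s$, and multiplies all values and $\Lambda$ by $\alpha s^2$.

In both constructions, $x_0=0$, $\X_T=\{0\}$, the sets $\X_t$ lie in the ball of radius $3/2$ centered at $0$, and $g_{tj}(y,\cdot)$ is $5/2$-Lipschitz on the whole space. Each function $\B_{tj}W$ is then the sum of $\frac\gamma2\|\cdot\|^2$ and a $5/2$-Lipschitz function. Hence (H1), (H3), (H4), and (H4$'$) all hold, for every choice of subgradients. We put $c=1+\gamma\in[1,2]$.

\subsection{Deterministic problems}

The construction has $K$ affine pieces at every stage. The last stage gives piece $j$ the offset $\rho j$, so a cut built from piece $K$ would close the gap almost entirely. However, the newest cut moves the first stage decision by about $\sqrt\rho$ in a new coordinate, and each later stage turns a displacement of order $b^2$ into a displacement of order $b$. At the last stage, the displacement exceeds all differences between the offsets. It selects the next piece rather than the best one, so the pieces are discovered one at a time.

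Let $\kappa\geq2^{15}$, and set
\begin{gather*}
b=64\eps=2^{10}/\kappa,\qquad A=(2b)^{1-2^{T-1}},\qquad K=\lfloor A/4\rfloor,\\
b_{T-1}=b,\qquad b_t=2b_{t+1}^2\quad(1\leq t\leq T-2),\qquad\rho=b_1^2.
\end{gather*}
Then $b_t\leq b\leq1/32$ and $A\geq16$. Also $2b_t=(2b)^{2^{T-1-t}}$, so $\rho A=b/2$. Since $A/8\leq K\leq A/4$, we have
\begin{equation}\label{eq:rhoK}
b/16\leq\rho K\leq b/8.
\end{equation}

Let $Y=\{y\in\R^{K+1}:y\geq0,\ \|y\|\leq1\}$. Take $\X_t=Y$ for $2\leq t\leq T-1$, and $\X_1=[0,b_1]\times Y$, where the additional coordinate has index $0$. For $j=1,\ldots,K$, define the affine functions
\[
\ell_{1,j}(x)=x(j)-b_1x(j+1)+\lambda_j\big(b_1-x(0)\big),\qquad\ell_{t,j}(x)=x(j)\quad(2\leq t\leq T-1),
\]
where $\lambda_1=2$ and $\lambda_j=1$ for $j\geq2$. The only role of coordinate $0$ is to select piece $1$ at the first iteration. The costs are given by \eqref{eq:form} with $g_1=0$ and
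\begin{align*}
g_t(y,x)&=\max_{1\leq j\leq K}\big[\ell_{t-1,j}(x)-b_ty(j)\big],\qquad 2\leq t\leq T-1,\\
g_T(y,x)&=\max_{1\leq j\leq K}\big[\ell_{T-1,j}(x)+\rho j\big].
\end{align*}

The run of the algorithm on this problem can be computed exactly.

\begin{lemma}\label{lem:run}
For $k=1,\ldots,K$, the trial points are
\begin{equation}\label{eq:points}
\begin{array}{lll}
\bar x_1^1=0,&\bar x_t^1=b_te_1&(2\leq t\leq T-1),\\[3pt]
\bar x_1^k=b_1e_0+\frac{b_1}ce_k,\quad&\bar x_t^k=\frac{b_t}ce_k\quad&(2\leq t\leq T-1,\ k\geq2).
\end{array}
\end{equation}
The subgradients in the backward pass are unique, and the cuts are
\begin{equation}\label{eq:cuts}
\C_{t+1}^k(x)=\frac\gamma2\|x\|^2+\ell_{t,k}(x)+\rho k,\qquad t=1,\ldots,T-1.
\end{equation}
Moreover, $\lb^k=\frac c2b_1^2-\frac1{2c}b_1^2+\rho(k-1)$ for $k=2,\ldots,K+1$.
\end{lemma}

\begin{proof}
We first note that the points \eqref{eq:points} satisfy
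\begin{equation}\label{eq:margin}
\ell_{t,k}(\bar x_t^k)\geq\ell_{t,j}(\bar x_t^k)+b_t/2\qquad\mbox{for all }j\neq k,\quad t=1,\ldots,T-1.
\end{equation}
For $t=k=1$, the two values are $2b_1$ and $b_1$. In all other cases, $\ell_{t,k}(\bar x_t^k)\geq b_t/c$ and $\ell_{t,j}(\bar x_t^k)\leq0$.

We argue by induction on $k$, assuming \eqref{eq:cuts} for the iterations before $k$. To solve a subproblem, we replace each maximum by one of its pieces, minimize the resulting minorant, and check that the chosen pieces attain the maxima at the minimizer.

\emph{Forward pass, first stage.} For $k=1$, we minimize $\frac12\|y\|^2$, so $\bar x_1^1=0$. For $2\leq k\leq K+1$, we minimize over $\X_1$ the function
\[
\frac c2\|y\|^2+\max_{i\leq k-1}\big[\ell_{1,i}(y)+\rho i\big].
\]
Keep the piece $i=k-1$. Since $y\geq0$ and $\lambda_{k-1}/c\geq1/2\geq b_1$, the minimizer is $y=b_1e_0+\frac{b_1}ce_k$. At this point, piece $k-1$ has value $\rho(k-1)-b_1^2/c\geq\rho(k-2)$, and each piece $i\leq k-2$ has value $\rho i$. So piece $k-1$ attains the maximum. This gives $\bar x_1^k$ and $\lb^k$.

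\emph{Forward pass, stages $2\leq t\leq T-1$.} For $2\leq k\leq K$, we minimize over $Y$ the function
\[
\frac c2\|y\|^2+\max_j\big[\ell_{t-1,j}(\bar x_{t-1}^k)-b_ty(j)\big]+\max_{i\leq k-1}\big[y(i)+\rho i\big].
\]
Keep $j=k$ and $i=k-1$. The minimizer is $y=\frac{b_t}ce_k$. At this point, $i=k-1$ attains the second maximum. Also $b_ty(k)\leq b_t^2=b_{t-1}/2$, so \eqref{eq:margin} shows that $j=k$ attains the first one. For $k=1$, the second maximum is absent and $c$ is replaced by $1$. The same argument gives $y=b_te_1$.

\emph{Backward pass, last stage.} We have $\V_T^k(x)=\frac\gamma2\|x\|^2+\max_j[\ell_{T-1,j}(x)+\rho j]$. By \eqref{eq:margin} and \eqref{eq:rhoK}, $j=k$ is the only maximizer for $x$ near $\bar x_{T-1}^k$. Near this point, $\V_T^k$ therefore equals the right-hand side of \eqref{eq:cuts}. In particular, $\V_T^k$ is differentiable there, and the cut \eqref{eq:cut} is that same quadratic function.

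\emph{Backward pass, stages $2\leq t\leq T-1$.} Suppose that \eqref{eq:cuts} holds for $\C_{t+1}^k$. Then
\[
\V_t^k(x)=\frac\gamma2\|x\|^2+\min_{y\in Y}\Big\{\frac c2\|y\|^2+\max_j\big[\ell_{t-1,j}(x)-b_ty(j)\big]+\max_{i\leq k}\big[y(i)+\rho i\big]\Big\}.
\]
Keeping $j=i=k$ and using $(1-b_t)y(k)\geq0$, we see that the minimum is at least $\ell_{t-1,k}(x)+\rho k$. By \eqref{eq:margin}, this value is attained at $y=0$ for all $x$ near $\bar x_{t-1}^k$. As at the last stage, we conclude that $\C_t^k$ is given by \eqref{eq:cuts}.
\end{proof}

\begin{theorem}[Lower bound for deterministic problems]\label{th:lowdet}
Let $T\geq2$, $\gamma\in[0,\alpha]$, and $\kappa\geq2^{15}$. There is a deterministic problem satisfying (H1), (H3), (H4), and (H4$'$) such that every run of the algorithm has
\[
\Q^*-\lb^k>\eps\quad\mbox{and}\quad\ub^k-\Q^*>\eps\qquad\mbox{for }2\leq k\leq1+(2^{-15}\kappa)^{2^{T-1}-1}.
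\]
\end{theorem}

\begin{proof}
Since $A=(2^{-11}\kappa)^{2^{T-1}-1}$, such an index $k$ satisfies $k-1\leq A/16\leq K/2$. In particular $k\leq K$. By Lemma \ref{lem:run} and \eqref{eq:rhoK},
\[
\Q^*-\lb^k\geq\lb^{K+1}-\lb^k=\rho(K+1-k)\geq\rho K/2\geq b/32=2\eps.
\]
The decisions $x_1=b_1e_0$ and $x_t=0$ for $t\geq2$ show that $\Q^*\leq\frac c2b_1^2+\rho K$. At the trial points of iteration $k$, the quadratic terms add up to at least $\frac c2b_1^2$. Moreover, $g_t\geq(b_{t-1}-b_t^2)/c\geq0$ for $2\leq t\leq T-1$, and $g_T\geq b/c\geq b/2$. Hence $\ub^k-\Q^*\geq b/2-b/8>\eps$.
\end{proof}

\begin{remark}
The proof of Lemma \ref{lem:run} uses only that each model lies between the newest cut and the maximum of all the cuts. Theorem \ref{th:lowdet} therefore holds for any rule which deletes old cuts or replaces them by convex combinations. This includes the two-cut method of \cite{bglm}, started from the same first trial points.
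\end{remark}

\begin{remark}\label{rem:alg}
Theorem \ref{th:lowdet} is a statement about these methods, and the problem itself is easy. As a function of $(x_1,\ldots,x_T)$, its objective is $\alpha$-convex with subgradients of norm $\mathcal{O}(L\sqrt T)$. The projected subgradient method with weighted averaging thus finds an $\eps$-optimal solution in $\mathcal{O}(T\kappa)$ iterations \cite{lsb}. Note also that the dimension of the problem grows with $\kappa$, as it must in view of \cite{lan,leclere}.
\end{remark}

\subsection{Stochastic problems}

To obtain the second term of $\Psi$, we let the state record the current node. We then place at each node of stage $T-1$ the function $\max_iv(i)$, which is classical in lower complexity bounds \cite{ny}. A cut computed for one node is of no use for the others.

\begin{theorem}[Lower bound for stochastic problems]\label{th:lowsto}
Let $T\geq3$, $M\geq1$, $\gamma\in[0,\alpha]$, and $\kappa\geq2^9T$. There are a problem satisfying (H0), (H1), (H3), (H4), and (H4$'$), and a selection of subgradients, such that
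\[
\Q^*-\lb^k>\eps\qquad\mbox{for }2\leq k\leq1+2^{-10}M^{T-2}\kappa.
\]
This holds for all sampled scenarios and, more generally, for any choice of the trial points.
\end{theorem}

\begin{proof}
Let $N=M^{T-2}$, $K=\lfloor\kappa/128\rfloor$, and $\sigma=2/(cK)$. Then $K\geq4T$ and $K\geq\kappa/256$. All realizations have probability $1/M$.

For $t\leq T-1$, the state contains a vector $\zeta_t$ whose coordinates are indexed by $\Nodes(t)$. We impose $\zeta_1=\sigma$, and $\|\zeta_t\|\leq1$ for $t\geq2$. We take $x_t=\zeta_t$ for $t\leq T-2$, and $x_{T-1}=(\zeta_{T-1},v)$ with $v$ in the unit ball of $\R^K$. Let $E_{tj}$ be the linear isometry which sends $e_n$, for $n\in\Nodes(t-1)$, to $e_m$, where $m$ is the $j$-th child of $n$. The costs are given by \eqref{eq:form} with $g_1=0$ and
\[
g_{tj}=\|\zeta_t-E_{tj}\zeta_{t-1}\|\quad(2\leq t\leq T-1),\qquad
g_{Tj}=\max_{n\in\Nodes(T-1),\ i\leq K}\big[\zeta_{T-1}(n)+v(i)-\sigma\big].
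\]
At the last stage, the selected subgradient is the gradient of one active piece. Every cut for $\Q_T$ then has the form
\[
\tfrac\gamma2\|x_{T-1}\|^2+\zeta_{T-1}(n)+v(i)-\sigma
\]
for a single pair $(n,i)$.

We first bound $\Q^*$ from below. On a scenario through $n\in\Nodes(T-1)$, the triangle inequality gives $\zeta_{T-1}(n)\geq\sigma-\sum_{t=2}^{T-1}g_t$, where $g_t$ is the value taken on that scenario. The cost of any policy on this scenario is thus at least
\[
\frac c2\|v\|^2+\max_iv(i)\geq\frac c2\|v\|^2+\frac1K\sum_iv(i)\geq-\frac1{2cK}=-\frac\sigma4.
\]
Hence $\Q^*\geq-\sigma/4$.

Now let $k$ be as in the statement, so that $k-1\leq NK/4$. Let $I_n$ be the set of indices $i$ such that the pair $(n,i)$ appears in one of the first $k-1$ cuts. Then $\sum_n|I_n|\leq NK/4$. Consider the policy which takes $\zeta_t=\sigma e_m$ at every node $m\in\Nodes(t)$, and $v=-\sigma\sum_{i\in I_n}e_i$ at node $n\in\Nodes(T-1)$. It is feasible because $\sigma\sqrt K\leq1$, and it makes $g_2,\ldots,g_{T-1}$ vanish. At node $n$, the affine part of every existing cut is at most $-\sigma$: a pair $(n,i)$ has $v(i)=-\sigma$, and a pair $(n',i)$ with $n'\neq n$ has $\zeta_{T-1}(n')=0$ and $v(i)\leq0$.

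The inequality $\lb^k\leq\phi_{T-1}^k$ of Lemma \ref{lem:gap} does not depend on the choice of the trial points. Evaluating $\Phi_{T-1}^k$ at the above policy gives
\[
\lb^k\leq(T-1)\frac{c\sigma^2}2+\frac{c\sigma^2}{2N}\sum_n|I_n|-\sigma\leq\frac\sigma4+\frac\sigma4-\sigma=-\frac\sigma2.
\]
We conclude that $\Q^*-\lb^k\geq\sigma/4\geq1/(4K)\geq2\eps$.
\end{proof}

A deterministic problem satisfies (H0) with $M$ identical realizations, and for $T=2$ the two terms of $\Psi$ coincide. Theorems \ref{th:main}, \ref{th:lowdet}, and \ref{th:lowsto} therefore combine into the following statement.

\begin{corollary}[Worst-case complexity]
Fix $T\geq2$, $M\geq1$, $\alpha>0$, $L>0$, $\gamma\in[0,\alpha]$, and $\eps>0$ with $\kappa\geq2^{15}T$. Let $K^*$ be the supremum of $\E[K_\eps]$ over all problems, in any dimension, and all selections of subgradients for which (H0)--(H4) hold with $\gamma_{tj}=\gamma$. Then
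\[
\big\lfloor\Psi(2^{-15}\kappa)\big\rfloor\leq K^*\leq\Psi(2^{12}\kappa).
\]
\end{corollary}

\section{Conclusion and extensions}\label{sec:conc}

For jointly strongly convex costs, the worst-case dimension-free complexity of DASC is $\max\{\kappa^{2^{T-1}-1},M^{T-2}\kappa\}$, up to a universal factor multiplying $\kappa$. The same holds for SDDP under (H4). The exponent $2^{T-1}-1$ is also the exact one under partial strong convexity. We made no attempt to optimize the constants.

The following questions are not settled here.
\begin{itemize}
\item[(A)] Under (H4$'$), our upper bound contains the product $M^{T-2}\kappa^{2^{T-1}-1}$, while our lower bound is only $\Psi$. We do not know which is the correct joint dependence on $M$ and $\kappa$.
\item[(B)] The problem of Theorem \ref{th:lowdet} has dimension of order $\kappa^{2^{T-1}-1}$. What is the smallest dimension in which this number of iterations can occur?
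\item[(C)] By Remark \ref{rem:alg}, the first term of $\Psi$ is not inherent to the problem, and by Theorem \ref{th:lowsto}, no choice of trial points removes the second. It would be useful to know whether a regularized forward pass, with the backward pass unchanged, has complexity $M^{T-2}\kappa$ up to a factor polynomial in $T$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bg}
P.~Barros and V.~Guigues.
\newblock Bidirectional SDDP with dimension-free complexity for solving strongly convex stochastic dynamic programming equations.
\newblock {\em arXiv:2606.10161}, 2026.

\bibitem{bglm}
P.~Barros, V.~Guigues, J.~Liang, and R.~D.~C. Monteiro.
\newblock Dimension-free complexity guarantees for dual dynamic programming.
\newblock {\em arXiv:2606.10203}, 2026.

\bibitem{birge}
J.~R. Birge.
\newblock Decomposition and partitioning methods for multistage stochastic linear programs.
\newblock {\em Operations Research}, 33:989--1007, 1985.

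\bibitem{efroni}
Y.~Efroni, N.~Merlis, M.~Ghavamzadeh, and S.~Mannor.
\newblock Tight regret bounds for model-based reinforcement learning with greedy policies.
\newblock In {\em Advances in Neural Information Processing Systems 32}, 2019.

\bibitem{glp}
P.~Girardeau, V.~Lecl\`ere, and A.~B. Philpott.
\newblock On the convergence of decomposition methods for multistage stochastic convex programs.
\newblock {\em Mathematics of Operations Research}, 40:130--145, 2015.

\bibitem{gw}
V.~Guigues and A.~Washington.
\newblock Bundle methods with quadratic cuts for deterministic and stochastic strongly convex optimization problems.
\newblock arXiv preprint, first version November 2017.

\bibitem{sqdp}
V.~Guigues and A.~Washington.
\newblock Stochastic quadratic dynamic programming.
\newblock {\em arXiv:2506.07314}, 2025.

\bibitem{lsb}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach.
\newblock A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
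\newblock {\em arXiv:1212.2002}, 2012.

\bibitem{lan}
G.~Lan.
\newblock Complexity of stochastic dual dynamic programming.
\newblock {\em Mathematical Programming}, 191:717--754, 2022.

\bibitem{leclere}
V.~Lecl\`ere.
\newblock SDDP has polynomial iteration complexity in the horizon.
\newblock {\em arXiv:2610.12713}, 2026.

\bibitem{ny}
A.~S. Nemirovski and D.~B. Yudin.
\newblock {\em Problem Complexity and Method Efficiency in Optimization}.
\newblock Wiley, 1983.

\bibitem{pereira}
M.~V.~F. Pereira and L.~M.~V.~G. Pinto.
\newblock Multi-stage stochastic optimization applied to energy planning.
\newblock {\em Mathematical Programming}, 52:359--375, 1991.

\bibitem{philpott}
A.~B. Philpott and Z.~Guan.
\newblock On the convergence of stochastic dual dynamic programming and related methods.
\newblock {\em Operations Research Letters}, 36:450--455, 2008.

\bibitem{saha}
A.~Saha, X.~Zhang, and S.~V.~N. Vishwanathan.
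\newblock Lower bounds for BMRM and faster rates for training SVMs.
\newblock {\em arXiv:0909.1334}, 2009.

\bibitem{teo}
C.~H. Teo, S.~V.~N. Vishwanathan, A.~J. Smola, and Q.~V. Le.
\newblock Bundle methods for regularized risk minimization.
\newblock {\em Journal of Machine Learning Research}, 11:311--365, 2010.

\bibitem{zhangsun}
S.~Zhang and X.~A. Sun.
\newblock Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization.
\newblock {\em Mathematical Programming}, 196:935--985, 2022.

\end{thebibliography}

\end{document}
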